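# Second-Order Multiplier Methods with Memory: Order Greater Than Two for Regular Problems with Hölder Third Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems with $n$ variables and $m$ equality constraints at a minimizer satisfying the linear independence and second-order sufficiency conditions. Bertsekas proved a quadratic estimate for the Newton multiplier update, valid for any initial multiplier once the penalty parameter is large. We give an update that reuses matrices from earlier iterations, needs no additional evaluations, and satisfies the same estimate. If the third derivatives are Hölder continuous with a known exponent $\nu$, it satisfies a stronger estimate, and its R-order is at least the root $\tau>2$ of $\tau=2+\nu\tau^{-d}$. Here $d=n$ under Bertsekas's test for inexact minimization, and $d=m$ under a tighter test. For either test with positive tolerances, no deterministic rule with bounded penalty parameters can guarantee a higher order from derivatives of order at most two at the approximate minimizers. For exact minimization and $m\ge2$, the best order of such rules lies between the roots for $d=m$ and $d=m-1$.

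**Key Words.** Multiplier methods, Newton's method, iterations with memory, optimal order of convergence.

## 1. Problem Formulation and Main Results

We are concerned with a local minimizer $x^*$ of

$$\text{minimize } f(x),\qquad\text{subject to } h(x)=0, \tag{1}$$

where $f:R^n\to R$, $h:R^n\to R^m$, and $1\le m\le n$. The augmented Lagrangian is

$$L_c(x,y)=f(x)+y'h(x)+\tfrac12c|h(x)|^2. \tag{2}$$

Primes indicate transposes, $|\cdot|$ is the Euclidean or the induced operator norm, and $\nabla$ acts on $x$. The columns of $\nabla h$ are the constraint gradients. Empty products equal 1.

**Assumption 1.1.** Near $x^*$, the functions $f$ and $h$ have Lipschitz continuous second derivatives. The matrix $\nabla h(x^*)$ has rank $m$. For the Lagrange multiplier $y^*$, the matrix $\nabla^2L_0(x^*,y^*)$ is positive definite on the null space of $\nabla h(x^*)'$.

This is the hypothesis of Bertsekas (Ref. 1). The higher order also requires the following, in which $0<\nu\le1$.

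**Assumption 1.2.** Near $x^*$, the functions $f$ and $h$ have third derivatives that are Hölder continuous with exponent $\nu$.

Given $y_k$ and $c_k>0$, a multiplier method finds a point $x_k$ passing the test of Ref. 1,

$$|\nabla L_{c_k}(x_k,y_k)|\le\min\{\gamma/c_k,\ \delta|h(x_k)|\}, \tag{3}$$

and then selects $y_{k+1}$. The tolerances $\gamma,\delta\ge0$ are fixed. Let $\lambda_k$ minimize $|\nabla L_0(x_k,\lambda)|$ over $\lambda$, and let $p_k=\nabla L_0(x_k,\lambda_k)$ be the projected gradient. Our tighter test consists of (3) and

$$|p_k|\le\delta|h(x_k)|^2. \tag{4}$$

An exact minimizer of $L_{c_k}(\cdot,y_k)$ passes both tests.

Write the optimality conditions as $F=0$, where $F$ and its Jacobian are

$$F(x,y)=\begin{bmatrix}\nabla L_0(x,y)\\h(x)\end{bmatrix},\qquad J(x,y)=\begin{bmatrix}\nabla^2L_0(x,y)&\nabla h(x)\\\nabla h(x)'&0\end{bmatrix}.$$

The classical second-order update is the multiplier part of a Newton step for this system, taken from $(x_k,y_k+c_kh(x_k))$; see Ref. 1, Lemma 2.1. The main result of Ref. 1 says that, for $y_k$ in any given bounded set, $c_k$ large enough, and $x_k$ near $x^*$,

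$$|x_k-x^*|\le Mu_k,\qquad|y_{k+1}-y^*|\le Mu_k^2,\qquad\text{where }u_k=|y_k-y^*|/c_k. \tag{5}$$

The theory is developed further in Ref. 2. Later work has widened the class of problems. Yuan (Ref. 3) and Chen, Zhu, and Zhao (Ref. 4) treat second-order updates with inequality and conic constraints. Stabilized sequential quadratic programming dispenses locally with the rank condition (Refs. 5–6). To our knowledge, the rates proved in this literature, with bounded penalty parameters and one evaluation point per update, are at most quadratic. Evaluations at additional points are known to raise the order of Newton's method (Refs. 7–8). We ask what can be obtained from derivatives at the points $x_k$ alone.

For a scalar equation, old derivative values raise the order (Traub, Ref. 7). In two or more dimensions, Woźniakowski (Ref. 9) showed that they do not, when order is defined through the worst position of the old points. Position hypotheses accordingly appear in the theory of multivariate secant methods (Jankowska, Ref. 10) and in the recovery of third derivatives from Hessians (Welzel and Hauser, Ref. 11). We make no such hypothesis and do not perturb the iterates. We estimate instead a product of successive errors, in which poorly placed points are paid for by gains at other iterations.

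The update is as follows. Put $F_k=F(x_k,\lambda_k)$, and let $A_k$ consist of the last $m$ rows of $J(x_k,\lambda_k)^{-1}$. If $F_k=0$, the method stops; all statements about it refer to the iterations before this happens. Otherwise, let $\alpha_0,\dots,\alpha_k$ solve the convex problem

$$\vartheta_k=\min\Big\{\Big|\sum_{j=0}^k\alpha_jF_j\Big|+\sum_{j=0}^k|\alpha_j|\,|F_j|^{1+\nu}\ :\ \sum_{j=0}^k\alpha_j=1\Big\}. \tag{6}$$

For a fixed parameter $K\in[0,\infty]$, let $s_k$ be the projection of

$$\Big(A_k-\sum_{j=0}^k\alpha_jA_j\Big)F_k$$

onto the ball $\{s:|s|\le K|F_k|^2\}$, and set

$$y_{k+1}=\lambda_k-A_kF_k+\tfrac12s_k. \tag{7}$$

Each update evaluates one Hessian of the Lagrangian. With $K=0$ and exact minimization, (7) is the classical update. With $K=\infty$, it is a trapezoidal rule for the inverse of $F$, a device used by Homeier (Ref. 12) with an additional derivative evaluation. We replace that evaluation by a combination of old matrices, with weights in the manner of Anderson (Ref. 13).

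For an integer $d\ge1$ and $0\le\nu\le1$, let $\tau_d$ be the unique root in $[2,\infty)$ of

$$\tau=2+\nu\tau^{-d}. \tag{8}$$

For $\nu=1$, we have $\tau_1=1+\sqrt2$, $\tau_2\approx2.206$, and $\tau_3\approx2.107$.

**Proposition 1.1.** Suppose that Assumption 1.1 holds. Fix a bounded set $Y\subset R^m$, tolerances $\gamma,\delta\ge0$, and $\nu\in(0,1]$. There are an open ball $U$ centered at $x^*$ and a scalar $K^*$ with the following properties.

(a) For $K<\infty$, there are constants $c^*$ and $M$ such that the following holds whenever $y_0\in Y$ and all $c_k\ge c^*$. At every iteration, $U$ contains a point satisfying (3) and (4). For any choice of points $x_k\in U$ satisfying (3), the update (7) is well defined and obeys (5).

(b) Suppose also that Assumption 1.2 holds, and let $K^*\le K\le\infty$. Then the conclusions of (a) hold, and $c^*$, $M$ can be chosen so that $u_0\le1/2$ and, for every $k$,

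$$\prod_{j=0}^k|y_{j+1}-y^*|\le M^{k+1}\prod_{j=0}^ku_j^2\ \prod_{j=0}^{k-d}u_j^\nu, \tag{9}$$

$$|y_{k+1}-y^*|\le M\big(|y_0-y^*|/c_0\big)^{\tau_d^k}. \tag{10}$$

Here $d=n$. If every $x_k$ also satisfies (4), then (9) and (10) hold with $d=m$.

Multiplying the estimates (5) gives (9) without its last product. That product is the improvement. By (10), it yields R-order at least $\tau_d>2$, even with a constant penalty parameter.

To state the converse, define a *multiplier rule* to be any deterministic rule that selects $c_k\in(0,\bar c]$ and, for $k\ge1$, a vector $y_k$. It may use the points $x_0,\dots,x_{k-1}$ and the values of $f$, $h$, and all their first and second derivatives at these points. The bound $\bar c$ is finite but arbitrary.

**Proposition 1.2.** Fix $1\le m\le n$, $\nu\in[0,1]$, $\gamma,\delta>0$, a vector $y_0$, and a multiplier rule. Consider any one of the following cases:

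(a) admissible points are those satisfying (3), and $d=n$;

(b) admissible points are those satisfying (3) and (4), and $d=m$;

(c) admissible points are exact global minimizers of $L_{c_k}(\cdot,y_k)$, and $d=\max\{m-1,1\}$.

Then there is a problem (1), with $f$ strongly convex and $h$ linear, that satisfies Assumption 1.1 and, if $\nu>0$, Assumption 1.2, and on which the rule has a run with admissible points such that

$$|y_k-y^*|\ge q^{\tau_d^k}\qquad\text{for all }k,$$

for some $q\in(0,1)$.

Thus the order in (10) is optimal for both inexact tests. The gain $\tau_d-2$ is at most $\nu2^{-d}$, and no multiplier rule avoids this decay with the dimension. The case $\nu=0$ shows that some smoothness beyond Assumption 1.1 is needed to guarantee any order above two. For exact minimization and $m\ge2$, we prove only that the optimal order lies in $[\tau_m,\tau_{m-1}]$.

## 2. Proof of Proposition 1.1

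We use one fact from Ref. 1, Proposition 1.1: under Assumption 1.1, for $y$ in a bounded set and all sufficiently large $c$, the equation $\nabla L_c(x,y)=0$ has a solution within distance $M_0|y-y^*|/c$ of $x^*$, where $M_0$ is independent of $y$ and $c$.

**Notation.** We write $\rho_k=|F_k|$ and $l=n+m$. The letter $C$ stands for constants independent of $k$, the penalty parameters, and the iterates.

Assumption 1.1 makes $J(x^*,y^*)$ nonsingular. Hence $F$ maps a neighborhood $W$ of $(x^*,y^*)$ diffeomorphically onto an open ball $B$ centered at 0, of radius at most 1. We take $B$ so small that the derivative of the inverse is bounded and Lipschitz continuous on $B$.

Let $g$ consist of the last $m$ components of the inverse. Put $A^*=Dg(0)$, and let $K^*$ be a Lipschitz constant for $Dg$. Under Assumption 1.2, we may also take $D^2g$ to be bounded and $\nu$-Hölder continuous on $B$.

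Choose $U$ so small that, on $U$, the matrix $\nabla h$ is Lipschitz continuous and its smallest singular value is bounded away from zero. Require also that each $x\in U$, paired with its least-squares multiplier, belong to $W$. For $x_k\in U$, we then have

$$g(F_k)=\lambda_k,\qquad Dg(F_k)=A_k,\qquad g(0)=y^*,$$

$$|x_k-x^*|+|\lambda_k-y^*|\le C\rho_k. \tag{11}$$

The objective in (6) is coercive, so the update is well defined.

**Lemma 2.1.** If $x_k\in U$ satisfies (3) and $c_k$ is sufficiently large, then $\rho_k\le Cu_k$.

*Proof.* The two terms on the right of

$$\nabla L_{c_k}(x_k,y_k)=p_k+\nabla h(x_k)\,[y_k+c_kh(x_k)-\lambda_k]$$

are orthogonal. By (3), each has norm at most $\delta|h(x_k)|$. Therefore

$$\rho_k\le(1+\delta)|h(x_k)|,\qquad|y_k+c_kh(x_k)-\lambda_k|\le C|h(x_k)|.$$

With (11), this gives $c_k|h(x_k)|\le|y_k-y^*|+C|h(x_k)|$. For $c_k\ge2C$, it follows that $|h(x_k)|\le2u_k$. □

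**Lemma 2.2.** Let $x_0,\dots,x_k\in U$. Under the hypotheses of either part of Proposition 1.1,

$$|y_{k+1}-y^*|\le C\rho_k^2. \tag{12}$$

Under those of part (b),

$$|y_{k+1}-y^*|\le C\rho_k(\vartheta_k+\rho_k^{1+\nu}). \tag{13}$$

*Proof.* Taylor's formula for $g$ gives $|\lambda_k-A_kF_k-y^*|\le K^*\rho_k^2/2$. This proves (12) when $K<\infty$.

Assume the hypotheses of (b). On $[0,1]$, the function $t\mapsto Dg(tF_k)F_k$ differs from an affine function by at most $C\rho_k^{2+\nu}$, and its integral is $\lambda_k-y^*$. The trapezoidal rule therefore gives

$$|\lambda_k-A_kF_k+\tfrac12s^*-y^*|\le C\rho_k^{2+\nu},\qquad s^*=(A_k-A^*)F_k. \tag{14}$$

We have $|s^*|\le K^*\rho_k^2\le K\rho_k^2$. Since projection onto a ball is nonexpansive,

$$|s_k-s^*|\le\rho_k\Big|\sum_j\alpha_jA_j-A^*\Big|.$$

Now $|A_j-A^*-D^2g(0)F_j|\le C\rho_j^{1+\nu}$ and $\sum_j\alpha_j=1$. Thus $|s_k-s^*|\le C\rho_k\vartheta_k$, which together with (14) proves (13).

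The weights $(0,\dots,0,1)$ show that $\vartheta_k\le2\rho_k$. Hence (13) implies (12) for $K=\infty$ as well. □

We can now prove part (a), and its conclusions under the hypotheses of (b). Enlarge $Y$ to a closed ball centered at $y^*$. For large $c^*$, the fact quoted from Ref. 1 provides a point of $U$ satisfying (3) and (4) whenever $y_k\in Y$. For any $x_k\in U$ satisfying (3), the estimates (5) follow from (11), (12), and Lemma 2.1. They imply $y_{k+1}\in Y$ if $c^*$ is large, so induction applies.

Lemma 2.1 and (12) also give $\rho_k\le C\rho_{k-1}^2/c_k$. After increasing $c^*$, we have

$$\rho_0\le1,\qquad\rho_k\le\rho_{k-1}^2/(2l)\quad(k\ge1). \tag{15}$$

The next lemma takes the place of a position hypothesis. Its proof combines two familiar tools: bases of maximal volume (see, e.g., Ref. 14) and telescoping ratios of determinants (as in Ref. 15).

**Lemma 2.3.** Suppose that (15) holds and that $\operatorname{dist}(F_j,T)\le C\rho_j^2$ for all $j$, where $T\subset R^l$ is a subspace of dimension $d$. Then

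$$\prod_{j=0}^k(\vartheta_j+\rho_j^{1+\nu})\le C^{k+1}\prod_{j=0}^k\rho_j\ \prod_{j=0}^{k-d}\rho_j^\nu. \tag{16}$$

*Proof.* Put $a_j=F_j/\rho_j^{1+\nu}$, so that $|a_j|=\rho_j^{-\nu}\ge1$. For a finite index set $I$, let $V(I)$ be the norm of the exterior product of the vectors $a_j$, $j\in I$. This is the volume of the parallelotope they span, with $V(\emptyset)=1$. Define

$$\Delta_{-1}=1,\qquad\Delta_k=\max_{I\subset\{0,\dots,k\}}V(I),\qquad\omega_k=\Delta_k/\Delta_{k-1}.$$

Then $1\le\omega_k\le\rho_k^{-\nu}$.

Let $I\subset\{0,\dots,k-1\}$ attain $\Delta_{k-1}$. The corresponding vectors are independent, so $I$ has at most $l$ elements. Write

$$a_k=\sum_{j\in I}\beta_ja_j+v,$$

with $v$ orthogonal to these vectors. Adding $k$ to $I$ multiplies the volume by $|v|$. Replacing $j$ by $k$ multiplies it by at least $|\beta_j|$. Hence $|v|\le\omega_k$ and $|\beta_j|\le\omega_k$.

Set $\tilde\alpha_k=1$, set $\tilde\alpha_j=-\beta_j(\rho_k/\rho_j)^{1+\nu}$ for $j\in I$, and let the other weights vanish. Then $\sum_j\tilde\alpha_jF_j=\rho_k^{1+\nu}v$, so the objective of (6) at $\tilde\alpha$ is at most $(l+2)\omega_k\rho_k^{1+\nu}$. If $I$ is nonempty, (15) gives

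$$\sum_{j\in I}|\tilde\alpha_j|\le l\rho_k^{-\nu}(\rho_k/\rho_{k-1})^{1+\nu}\le l\rho_k/\rho_{k-1}^2\le\tfrac12.$$

In all cases, therefore, $\sum_j\tilde\alpha_j\ge1/2$. Dividing by this sum produces feasible weights, and so

$$\vartheta_k+\rho_k^{1+\nu}\le(2l+5)\,\omega_k\rho_k^{1+\nu}. \tag{17}$$

It remains to bound $\omega_0\cdots\omega_k=\Delta_k$. Split each $a_j$ into its projection onto $T$, of norm at most $\rho_j^{-\nu}$, and a remainder, of norm at most $C\rho_j^{1-\nu}\le C$. An exterior product attaining $\Delta_k$ then expands into at most $2^l$ terms. Those with more than $d$ factors from $T$ vanish. Since the numbers $\rho_j^{-\nu}\ge1$ increase with $j$, we obtain

$$\Delta_k\le C\prod_{j=\max\{0,k-d+1\}}^k\rho_j^{-\nu}.$$

Multiplying the inequalities (17) now proves (16). □

We turn to (9). Since $\nabla h(x_j)'p_j=0$, the estimate (11) gives $|\nabla h(x^*)'p_j|\le C\rho_j^2$. By the rank condition, Lemma 2.3 applies to the $n$-dimensional subspace

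$$T=\{p:\nabla h(x^*)'p=0\}\times R^m.$$

If (4) holds, it applies to the $m$-dimensional subspace $T=\{0\}\times R^m$. In either case, (13), (16), and Lemma 2.1 yield (9).

Finally, increase $c^*$ so that $c^*\ge M$ and $u_0\le1/2$. This does not change $M$. Put $\Pi_k=\prod_{j=0}^ku_j$ and $\tau=\tau_d$. From (5) and (9),

$$u_{k+1}\le u_k^2,\qquad\Pi_{k+1}\le u_0\,\Pi_k^2\,\Pi_{k-d}^\nu.$$

The first inequality gives $u_k^2\le\Pi_k$ by induction.

The second gives $\Pi_k\le u_0^{\tau^k}$, also by induction. Indeed, $u_0\Pi_{k-d}^\nu\le u_0^{\nu\tau^{k-d}}$ holds for $k\ge d$ by the induction hypothesis, and for $k<d$ because $\nu\tau^{k-d}\le1$. By (8), $2\tau^k+\nu\tau^{k-d}=\tau^{k+1}$, which completes the step. Hence

$$|y_{k+1}-y^*|\le Mu_k^2\le M\Pi_k\le Mu_0^{\tau^k},$$

which is (10). □

## 3. Proof of Proposition 1.2

We build the objective while the rule is running, by perturbations that leave all previously reported data unchanged. This type of argument is used by Brent, Winograd, and Wolfe (Ref. 16) for scalar equations, and by Arjevani, Shamir, and Shiff (Ref. 17) for second-order minimization.

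Put $N=n$ in case (a), and $N=m$ in cases (b) and (c). We work in $R^N$ with $h(x)=Px$, where $P$ selects the first $m$ coordinates. If $N<n$, we add to $f$ half the squared norm of the remaining variables, and set those variables to zero in every $x_k$. When $N=m$, we have $p_k=0$, so (4) is automatic. Two cases remain.

- *Case I:* $d=N$, and the points must satisfy (3). For $N=1$ we shall use exact minimizers, which also covers (c) with $m=1$.
- *Case II:* $N=m\ge2$, $d=N-1$, and the points must be exact minimizers.

Suppose for the moment that $|\nabla^2f-I|\le1/2$ everywhere. Let $(z,\mu)$ be the solution and multiplier of (1), and let $\bar x$ minimize $L_c(\cdot,y)$, where $0<c\le\bar c$. For an average $H$ of Hessians of $f$,

$$(H+cP'P)(\bar x-z)=-P'(y-\mu).$$

It follows that

$$\frac{|y-\mu|}{2+\bar c}\le|\bar x-z|\le2|y-\mu|,\qquad|\bar x-z|\le4|P\bar x|. \tag{18}$$

For the last inequality, note that $H(\bar x-z)$ lies in the range of $P'$ and $Pz=0$. Hence

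$$\tfrac12|\bar x-z|^2\le(\bar x-z)'H(\bar x-z)\le2|P\bar x|\,|\bar x-z|.$$

**Lemma 3.1.** There is $\theta\in(0,1)$, depending only on $\gamma,\delta,\bar c$, with the following property. If $|\bar x-z|\le1$ and $T_1,T_2$ are proper subspaces of $R^N$, then some $x$ passing the test (3) satisfies

$$|x-\bar x|\le\tfrac12|\bar x-z|,\qquad\operatorname{dist}(x-z,T_i)\ge\theta|x-z|\quad(i=1,2).$$

*Proof.* Put $\rho=|\bar x-z|$ and

$$t=\min\Big\{\frac18,\ \frac{\delta}{8(2+\bar c)},\ \frac{\gamma}{\bar c(2+\bar c)}\Big\}.$$

If $|x-\bar x|\le t\rho$, then $|Px|\ge\rho/8$ and $|\nabla L_c(x,y)|\le(2+\bar c)t\rho$, so (3) holds. Let $n_i$ be a unit vector orthogonal to $T_i$, and take

$$x=\bar x\pm(t\rho/2)n_1\pm(t\rho/4)n_2.$$

Choosing the signs in succession, we obtain $|n_i'(x-z)|\ge t\rho/4$ for both $i$. Thus $\theta=t/8$ suffices. □

**Notation.** Put $\kappa=\theta^d/4$ and $\sigma=\kappa/[8(2+\bar c)]$. Let $\eta>0$ be sufficiently small in terms of $N,\gamma,\delta,\bar c$. Constants $C$ in this section are independent of $k$ and $\eta$. Define

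$$\varepsilon_j=1\ \ (j<0),\qquad\varepsilon_0=\eta,\qquad\varepsilon_{k+1}=\eta2^{-k}\varepsilon_k^2\varepsilon_{k-d}^\nu\ \ (k\ge0). \tag{19}$$

In particular, $\varepsilon_k\le\eta\varepsilon_{k-1}^2$ for $k\ge0$.

Let $\|\cdot\|$ be the $C^{3,\nu}$ norm on $R^N$, or the $C^3$ norm if $\nu=0$. If $\psi$ and its derivatives up to order four are bounded by $C$, then

$$\|\psi(\cdot/t)\|\le Ct^{-3-\nu}\qquad(0<t\le1). \tag{20}$$

Fix a smooth function $\chi$ with $\chi(\xi)=1$ for $|\xi|\le1/2$ and $\chi(\xi)=0$ for $|\xi|\ge1$. Let $e$ be the first coordinate vector.

*The induction.* We start from

$$f_0(x)=\tfrac12|x|^2-(y_0+Pe)'Px$$

and put $f_{k+1}=f_k\pm\phi_k$, with the function $\phi_k$ and the sign to be chosen. Let $(z_k,\mu_k)$ be the solution and multiplier for $f_k$. Thus $z_0=0$ and $|y_0-\mu_0|=1$. We maintain two properties.

(P1) The point $x_k$ is admissible for $f_k,y_k,c_k$, and
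$$4\sigma\varepsilon_k\le|x_k-z_k|\le4|y_k-\mu_k|.$$

(P2) The function $\phi_k$ is smooth and vanishes, with its first and second derivatives, at $x_0,\dots,x_k$. For a unit vector $v_k$,
$$\nabla\phi_k(z_k)=\varepsilon_{k+1}v_k,\qquad\|\phi_k\|\le C\eta2^{-k}.$$

By (P2), the rule selects the same $y_{k+1}$ and $c_{k+1}$ for both signs. We may therefore choose the sign after seeing them.

For small $\eta$, (P2) also keeps all Hessians within $\sqrt\eta\le1/2$ of $I$. Let $(z^\pm,\mu^\pm)$ be the solution and multiplier for $f_k\pm\phi_k$. Subtracting the optimality conditions gives

$$(I+E^\pm)(z^\pm-z_k)+P'(\mu^\pm-\mu_k)=\mp\varepsilon_{k+1}v_k,\qquad P(z^\pm-z_k)=0,$$

where $|E^\pm|\le\sqrt\eta$. Multiplying by $(z^\pm-z_k)'$ and by $P$, respectively, we obtain

$$|z^\pm-z_k|\le2\varepsilon_{k+1},\qquad|\mu^\pm-\mu_k\pm\varepsilon_{k+1}Pv_k|\le2\sqrt\eta\,\varepsilon_{k+1}. \tag{21}$$

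Consequently, for $0\le j\le k$ and small $\eta$,

$$|z_k-z_j|\le4\eta\varepsilon_j,\qquad|\mu_k-\mu_j|\le4\eta\varepsilon_j,\qquad|x_j-z_k|\ge2\sigma\varepsilon_j. \tag{22}$$

*Construction of $\phi_k$.* Suppose that $f_k$ and $x_k$ have been chosen. Put

$$\xi=x-z_k,\qquad\xi_j=x_j-z_k,\qquad r=\sigma\varepsilon_{k-1},\qquad R=\sigma\varepsilon_{k-d}.$$

Let $I_k=\{j:0\le j<k,\ |\xi_j|\le R\}$. By (22), every $j\in I_k$ satisfies $j>k-d$, and $|\xi_j|>r$ for all $j<k$. The unit vector $v_k$ will be specified separately in each case.

If $|\xi_k|>r/4$, set

$$\phi_k=\varepsilon_{k+1}(v_k'\xi)\,\chi(4\xi/r). \tag{23}$$

This function vanishes near $x_0,\dots,x_k$. By (20) and $\varepsilon_k\le\varepsilon_{k-1}^2$, its norm is at most $C\varepsilon_{k+1}r^{-2-\nu}\le C\eta2^{-k}$. Thus (P2) holds.

If $|\xi_k|\le r/4$, we shall have a unit vector $w_k$ such that

$$w_k'\xi_j=0\quad(j\in I_k),\qquad|b|\ge\theta\sigma\varepsilon_k,\qquad\text{where }b=w_k'\xi_k. \tag{24}$$

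Define

$$\ell=w_k'\xi-b\chi(\xi/r),\qquad\phi_k=\varepsilon_{k+1}b^{-2}\,\ell^2\tilde\ell\,\chi(\xi/R). \tag{25}$$

In Case I, we take $v_k=w_k$ and $\tilde\ell=\ell/3$. In Case II, $v_k$ will be orthogonal to $\xi_j$ for $k-d<j\le k$, and we take $\tilde\ell=v_k'\xi$.

In both cases, $\nabla\phi_k(z_k)=\varepsilon_{k+1}v_k$. Both $\ell$ and $\tilde\ell$ vanish at $x_k$ and at $x_j$ for $j\in I_k$. Hence $\phi_k$ and its first two derivatives vanish there. The other old points lie outside its support.

To bound the norm, expand $\ell^2\tilde\ell\,\chi(\xi/R)$. The term free of $b$ has the form $R^3\psi_1(\xi/R)$, and the sum of the other terms has the form $br^2\psi_2(\xi/r)$. Since $|b|\le r\le R$, the functions $\psi_1,\psi_2$ and their derivatives up to order four are uniformly bounded. By (19), (20), and (24),

$$\|\phi_k\|\le C\varepsilon_{k+1}\big(\varepsilon_k^{-2}\varepsilon_{k-d}^{-\nu}+\varepsilon_k^{-1}\varepsilon_{k-1}^{-1-\nu}\big)\le C\eta2^{-k}.$$

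Thus (P2) holds again. Its constant depends only on $N,\theta,\sigma,\chi$, so it does not grow during the induction.

It remains to choose the points, vectors, and signs so that (P1) and (24) hold.

*Case I.* We maintain in addition

$$|y_k-\mu_k|\ge\kappa\varepsilon_k, \tag{26}$$

which is true for $k=0$. Let $\bar x_k$ be the exact minimizer of the augmented Lagrangian for $f_k,y_k,c_k$. Call $k$ *remote* if $|\bar x_k-z_k|>1$, and in that event take $x_k=\bar x_k$. By (22), a remote index belongs to none of the sets $I_j$, and (23) applies at that index.

For nonremote $j\ge0$, write $t_j=(x_j-z_j)/|x_j-z_j|$. When $d\ge2$, we shall choose the points so that

$$\operatorname{dist}(t_j,S_j)\ge\theta,\qquad S_j=\operatorname{span}\big(\{e\}\cup\{t_i:j-d+1<i<j,\ i\text{ nonremote}\}\big). \tag{27}$$

The subspace $S_j$ has dimension at most $d-1$, so it is proper.

At step $k$, consider the nonremote indices $j$ with $k-d<j<k$. By (27), the vector $e$ and the corresponding $t_j$ span a parallelotope of volume at least $\theta^{d-1}$. By (P1) and (22), the vector $\xi_j/|x_j-z_j|$ differs from $t_j$ by at most $\eta/\sigma$. For small $\eta$, the distance from $e$ to the span of these $\xi_j$ is therefore at least $\theta^{d-1}/2\ge2\kappa$.

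Let $v_k=w_k$ be the normalized component of $e$ orthogonal to that span. Then

$$w_k'\xi_j=0\quad(j\in I_k),\qquad|Pv_k|\ge e'w_k\ge2\kappa.$$

If $k$ is nonremote and $d\ge2$, choose $x_k$ by Lemma 3.1 with $T_1=w_k^\perp$ and $T_2=S_k$. If $d=1$, take $x_k=\bar x_k$. Property (P1) follows from (18) and (26). For nonremote $k$, we also obtain (24), and (27) when $d\ge2$.

Finally, (21) gives

$$|\mu^+-\mu^-|\ge(4\kappa-4\sqrt\eta)\varepsilon_{k+1}\ge2\kappa\varepsilon_{k+1}.$$

One of the two signs therefore gives (26) at step $k+1$.

*Case II.* Here $P=I$, every $z_k$ is zero, and $x_k$ is the exact minimizer. Since $d=N-1$, we can choose a unit vector $v_k$ orthogonal to all $x_j$ with $k-d<j\le k$. For $k\ge1$, put $w_k=v_{k-1}$. We maintain the alternative

$$|x_k|>\sigma\varepsilon_{k-1}/4\qquad\text{or}\qquad|v_{k-1}'x_k|\ge4\sigma\varepsilon_k. \tag{28}$$

For $k=0$, its first inequality follows from (18). For small $\eta$, (28) and (18) imply (P1). They also give (24), with $|b|\ge4\sigma\varepsilon_k$, whenever (25) is used.

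Let $x^\pm$ be the exact minimizers for $f_k\pm\phi_k$, $y_{k+1}$, $c_{k+1}$. If one of them has norm greater than $\sigma\varepsilon_k/4$, choose its sign.

Otherwise, both lie in the ball $|x|\le\sigma\varepsilon_k/4$, on which all the cutoffs in $\phi_k$ equal 1. On this ball, (23) is $\varepsilon_{k+1}v_k'x$, while (25) is

$$\varepsilon_{k+1}(1-w_k'x/b)^2\,v_k'x,\qquad\text{with }|x|\le|b|/16.$$

In either event, $|\nabla\phi_k(x^\pm)-\varepsilon_{k+1}v_k|\le\varepsilon_{k+1}/3$. Subtracting the stationarity conditions gives

$$[(1+c_{k+1})I+E](x^+-x^-)=-\nabla\phi_k(x^+)-\nabla\phi_k(x^-),\qquad|E|\le\sqrt\eta.$$

Hence $|x^+-x^-|\le6\varepsilon_{k+1}$, and

$$(1+\bar c)\,|v_k'(x^+-x^-)|\ge\big(\tfrac43-6\sqrt\eta\big)\varepsilon_{k+1}\ge\varepsilon_{k+1}.$$

For one of the signs, $|v_k'x^\pm|\ge\varepsilon_{k+1}/[2(1+\bar c)]\ge4\sigma\varepsilon_{k+1}$. This proves (28) at step $k+1$.

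*Passage to the limit.* By (P2), the series $\sum_k\pm\phi_k$ converges in the norm $\|\cdot\|$. The function $f=f_0+\sum_k\pm\phi_k$ is strongly convex and has the required smoothness. The pairs $(z_k,\mu_k)$ converge to its solution and multiplier $(x^*,y^*)$.

At $x_k$, the functions $f$ and $f_k$ agree up to second order. The constructed sequence is therefore a run of the rule on $f$. Its points are admissible, because the tests involve only first derivatives and a stationary point of the convex function $L_{c_k}(\cdot,y_k)$ is a global minimizer. By (P1) and (22),

$$|y_k-y^*|\ge(\sigma-4\eta)\varepsilon_k\ge\sigma\varepsilon_k/2.$$

Put $Q_k=\log(1/\varepsilon_k)$. By (19),

$$Q_{k+1}=2Q_k+\nu Q_{k-d}+k\log2+\log(1/\eta).$$

In view of (8), the quantity $\max_{j\le k}Q_j/\tau_d^j$ increases from $k$ to $k+1$ by at most $[k\log2+\log(1/\eta)]/\tau_d^{k+1}$. These increments are summable, so $Q_k/\tau_d^k$ is bounded. Hence $|y_k-y^*|\ge q^{\tau_d^k}$ for some $q\in(0,1)$ and all $k$. □
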